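\documentclass[pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\s}{\mathbf{s}}

\begin{document}

\title{A short proof that neighborhood belief propagation is exact\\
on networks without long primitive cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kirkley, Cantwell, and Newman have given a version of belief propagation
in which each node is treated together with the loops through it of length
at most $r+2$. Their central result is that, on a finite network with no
primitive cycle longer than $r+2$, the method is exact for pairwise spin
models and the Boltzmann distribution factorizes into neighborhood
marginals, which gives the entropy and the partition function. Here we give
a short, self-contained proof of this result under the same hypothesis, for
finite sets of spin values and arbitrary real interactions and fields. The
message passing equations follow from one lemma on the parts of a network
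that a single node cuts off, and both forms of the factorization follow
from one induction that splits the network in two at a node. We need no
layered expansion, no classification of neighborhood intersections, and no
auxiliary tree. The argument also shows that, on connected networks of this
kind, the number of iterations required is at most the diameter.
\end{abstract}
\maketitle

\section{Introduction}
Probabilistic models on networks arise in the study of magnets, epidemics,
codes, and statistical inference, and solving one usually means summing
over exponentially many states. Belief propagation replaces this sum with
local equations for messages exchanged between
nodes~\cite{Pearl,MM}. The equations are exact on trees, but can be
inaccurate when there are short loops. One remedy is to pass messages
between larger regions~\cite{YFW}, which leaves open the question of how
the regions should be chosen.

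Building on work by Cantwell and Newman on percolation and matrix
spectra~\cite{CN}, Kirkley, Cantwell, and Newman~\cite{KCN} proposed taking
as the region around each node a neighborhood containing its loops of
length up to $r+2$. They showed that when no primitive cycle is longer than
this, the resulting marginals are exact and the full distribution is a
product of powers of local marginals.

Existing arguments for these facts proceed by organizing the entire network
into a hierarchy. Reference~\cite{KCN} expands the Hamiltonian in
successive layers of neighborhoods, and its proof of the factorization
relies on an identity among neighborhood intersections that is explained by
means of a figure. Hack~\cite{Hack} proves this identity and uses it to
arrange the intersections into a hypertree, while Hack
\textit{et al.}~\cite{HHMP} build a tree of neighborhoods from a seed node.
Most recently Yang, Wang, and Lan~\cite{YWL} have given a detailed proof of
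exactness and finite convergence for a factor graph version of the method,
by establishing the properties of the layered expansion. They assume that
all cycles, primitive or not, have length at most $r+2$.

In this paper we show that the hierarchy can be dispensed with. It is
enough to ask, for two nodes $i$ and $j$, which part of the network $j$
cuts off from~$i$. The message from $j$ to $i$ is the sum over the spins in
that part. If no such part exists anywhere, the factorization is a matter
of counting exponents, and if one does exist we cut it off and use
induction. We first set out the statements to be proved and then prove
them, using no outside results.

\section{Materials and Methods}

\subsection{Model description}
Let $G$ be a finite undirected network with no self-edges or multiple
edges. We take $G$ to be connected, since otherwise its components are
independent and can be handled separately. Each node~$i$ carries a
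spin~$s_i$ taking values in a nonempty finite set. Given real fields
$f_i(s_i)$ and interactions $g_{ij}(s_i,s_j)$, the Hamiltonian is
$H=-\sum_i f_i-\sum_{(i,j)}g_{ij}$, with the temperature absorbed into $f$
and~$g$.

It will be convenient to refer to nodes and edges alike as
\emph{elements}, and to regard a subgraph as a set of elements. Giving
node~$i$ the weight $w_i=e^{f_i}$ and edge $(i,j)$ the weight
$w_{(i,j)}=e^{g_{ij}}$, the Boltzmann distribution is
\begin{equation}
P(\s)=\frac{e^{-H}}{Z}=\frac1Z\prod_{x\in G}w_x .
\label{model}
\end{equation}
For a set $A$ of elements we write $\s_A$ for the spins on its nodes,
$P(\s_A)$ for their marginal, $|A|$ for the number of its nodes, and
$\psi_A$ for the product of the weights of its \emph{edges}. The letters
$i,j,k,l,v$ always denote nodes. Paths and cycles are self-avoiding.

\subsection{Message passing equations}
Fix an integer $r\ge0$. The neighborhood $N_i$ is the subgraph formed by
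$i$, its edges and neighbors, and all paths of length at most $r$ between
its neighbors. For $j\in N_i\setminus i$, the subgraph $N_{j\setminus i}$
is formed by $j$, the edges of $N_j$ that are not in~$N_i$, and the ends of
those edges, and we put $\cap_{ij}=N_i\cap N_j$. A cycle through $i$ is
\emph{primitive} (at~$i$) if one of its edges lies on no shorter cycle
through~$i$.

For each $j\in N_i\setminus i$ there is a message $q_{i\leftarrow j}$,
which is a probability distribution for~$s_j$. The equations of
Ref.~\cite{KCN} for the messages are
\begin{equation}
q_{i\leftarrow j}(s_j)\propto w_j\!\!
\sum_{\s_{N_{j\setminus i}\setminus j}}\!\!\psi_{N_{j\setminus i}}
\!\!\prod_{k\in N_{j\setminus i}\setminus j}\!\! q_{j\leftarrow k}(s_k),
\label{mp}
\end{equation}
and marginals are computed from them according to
\begin{align}
P(\s_{N_i})&\propto w_i\,\psi_{N_i}
\prod_{j\in N_i\setminus i}q_{i\leftarrow j}(s_j),
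\label{margN}\\
P(\s_{\cap_{ij}})&\propto\psi_{\cap_{ij}}\,q_{i\leftarrow j}(s_j)
\prod_{k\in\cap_{ij}\setminus j}q_{j\leftarrow k}(s_k).
\label{margI}
\end{align}
The constants are fixed by normalization. No field appears explicitly in
Eq.~\eqref{margI} because each is already contained in a message. Summing
Eq.~\eqref{margN} over the remaining spins gives the marginal of a node or
an edge. A \emph{sweep} is a simultaneous update of all messages using
Eq.~\eqref{mp}.

\subsection{Calculating the partition function}
Let $((i,j))$ run over unordered pairs of distinct nodes that lie in each
other's neighborhoods, and abbreviate $b_{ij}=\binom{|\cap_{ij}|}{2}$. The
two forms of the factorization in Ref.~\cite{KCN} are
\begin{equation}
P(\s)=\frac{\prod_i P(\s_{N_i})}
{\prod_{((i,j))}P(\s_{\cap_{ij}})^{2/|\cap_{ij}|}}
\label{fac1}
\end{equation}
and
\begin{align}
P(\s)&=\prod_{((i,j))}P(\s_{\cap_{ij}})^{1/b_{ij}}
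\prod_{(i,j)\in G}P(s_i,s_j)^{W_{ij}}\nonumber\\
&\qquad\times\prod_iP(s_i)^{C_i},
\label{fac2}
\end{align}
where
\begin{align}
W_{ij}&=1-\sum_{((k,l)):\,(i,j)\in\cap_{kl}}\frac1{b_{kl}},\\
C_i&=1-\sum_{j\in N_i\setminus i}\frac1{|\cap_{ij}|-1}
-\sum_{j:\,(i,j)\in G}W_{ij}.
\end{align}

Once Eq.~\eqref{fac2} is known, with $W_{ij}=0$, averaging its logarithm
gives the entropy
\begin{equation}
S=\sum_{((i,j))}\frac{S(\s_{\cap_{ij}})}{b_{ij}}+\sum_iC_i\,S(s_i),
\label{entropy}
\end{equation}
where $S(\cdot)$ is the entropy of the indicated marginal. The internal
energy is
\begin{equation}
U=\langle H\rangle=-\sum_i\Bigl\langle f_i
+\tfrac12\!\sum_{j:\,(i,j)\in G}\!g_{ij}\Bigr\rangle,
\label{energy}
\end{equation}
in which the $i$th average requires only $P(\s_{N_i})$, and
Eq.~\eqref{model} gives $\ln Z=S-U$.

\section{Results}

\noindent\textbf{Theorem.} \textit{For the model of Eq.~\eqref{model},
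suppose that $G$ has no primitive cycle longer than $r+2$ at any node.}
\begin{enumerate}
\item \textit{Equations~\eqref{mp} have a unique solution, in which
$q_{i\leftarrow j}$ is the marginal of $s_j$ in the model with the edges of
$N_i$ deleted. From any initial messages it is reached in at most $D$
sweeps, where $D$ is the diameter of~$G$.}
\item \textit{With these messages, Eqs.~\eqref{margN} and~\eqref{margI}
are exact.}
\item \textit{Equations~\eqref{fac1} and~\eqref{fac2} are exact, and
$W_{ij}=0$ on every edge.}
\end{enumerate}
\textit{Consequently the messages give $S$, $U$, and $Z$ exactly.}

\subsection{Neighborhoods and branches}
The hypothesis is used only once, to show that
\begin{equation}
\parbox{0.8\columnwidth}{$N_i$ is the union of $i$, its edges and
neighbors, and all cycles through~$i$.}
\label{star}
\end{equation}
If an edge lies on a cycle through~$i$, then a shortest such cycle is
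primitive. It therefore consists of two edges at $i$ and a path of length
at most~$r$, and lies in~$N_i$. Conversely, a path between neighbors
of~$i$, cut at $i$ if it passes through it, consists of edges at $i$ and
pieces that close up into cycles through~$i$. This proves~\eqref{star}.

From here on we forget~$r$, allow $G$ to be any connected network, and take
\eqref{star} as the definition of~$N_i$. Note that $j\in N_i$ if and only
if $i\in N_j$.

A \emph{walk} is an alternating sequence of incident nodes and edges, which
may begin or end with either. For $j\ne i$ we define the \emph{branch}
\begin{equation}
B_{ij}=\{x\ne j:\text{every walk from $i$ to $x$ meets $j$}\}.
\end{equation}
In other words, if we remove the single element~$j$, leaving its edges
dangling, then $B_{ij}$ is the union of the connected pieces that do not
contain~$i$. Thus a walk that avoids $j$ lies entirely inside or entirely
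outside~$B_{ij}$, and $B_{ij}\cup\{j\}$ and $G\setminus B_{ij}$ are
connected subgraphs having only $j$ in common.

\medskip
\noindent\textbf{Lemma.} \textit{For every node~$i$:}
\begin{enumerate}
\item[(a)] \textit{$N_i$ is disjoint from $B_{iv}$ for all $v\ne i$.}
\item[(b)] \textit{$G$ is the disjoint union of $N_i$ and the branches
$B_{ij}$ with $j\in N_i\setminus i$.}
\item[(c)] \textit{For $j\in N_i\setminus i$, the branch $B_{ij}$ is the
disjoint union of $N_j\setminus N_i$ and the branches $B_{jk}$ with
$k\in N_j\setminus N_i$.}
\end{enumerate}

\noindent\textit{Proof.}
(a)~An element of $N_i$ other than $v$ can be reached from $i$ while
avoiding~$v$, either along a single edge or by going the appropriate way
around a cycle.

(b)~Suppose that $x$ lies in both $B_{ij}$ and $B_{ik}$, for distinct
$j,k\in N_i\setminus i$. Walk from $x$ toward $i$ until one of $j,k$ is
first met, say~$j$. By~(a) we can continue to $i$ while avoiding~$k$, a
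contradiction. So the sets are disjoint.

Now take any $x\notin N_i$ and a walk from $i$ to~$x$. Its last element in
$N_i$ is a node $j\ne i$, since $N_i$ contains the ends of its own edges
and all edges at~$i$. Let $e\notin N_i$ be the edge that follows. The walk
avoids $j$ from $e$ onward, so $x\in B_{ij}$ provided that $e\in B_{ij}$.
If $e\notin B_{ij}$, there is a path from $j$ to $i$ beginning with~$e$.
By~\eqref{star}, some edge or cycle $C\subseteq N_i$ contains both $i$
and~$j$. Follow the path until it first meets $C$ again, then return to $j$
along $C$ by way of~$i$. This is a cycle through $i$ containing~$e$,
contradicting $e\notin N_i$.

(c)~Apply (b) at node $j$ and intersect with~$B_{ij}$. Each set
$B_{jk}\cup\{k\}$ is connected and avoids~$j$, so it lies inside $B_{ij}$
if $k$ does and outside otherwise. It remains to check that
\begin{equation}
N_j\cap B_{ij}=N_j\setminus N_i .
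\label{far}
\end{equation}
The left side is contained in the right by~(a). Any $x\in N_j\setminus N_i$
lies in some $B_{iv}$ by~(b). If $v\ne j$, then (a) supplies walks avoiding
$v$ from $i$ to $j$ and from $j$ to~$x$, which is impossible. So $v=j$.
\hfill$\square$

\medskip
By Eq.~\eqref{far}, an edge of $N_j\setminus N_i$ has its ends in
$\{j\}\cup(N_j\setminus N_i)$, and a node of $N_j\setminus N_i$ is an end
of such an edge. Hence
\begin{equation}
N_{j\setminus i}=\{j\}\cup(N_j\setminus N_i).
\label{diff}
\end{equation}

\subsection{Proof that message passing is exact}
For $j\in N_i\setminus i$ define
\begin{equation}
m_{ij}(s_j)=w_j\sum_{\s_{B_{ij}}}\prod_{x\in B_{ij}}w_x .
\end{equation}
By~(b), $B_{ij}\cup\{j\}$ is the component of $j$ when the edges of $N_i$
are deleted, so $m_{ij}$ is proportional to the marginal described in
part~1 of the theorem.

The weights in a branch $B_{ij}$ involve only its own spins and~$s_j$, and
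its spins appear in no other weights. Disjoint branches can therefore be
summed separately, and parts (b) and (c) of the lemma, together with
Eq.~\eqref{diff}, become
\begin{align}
Z\,P(\s_{N_i})&=w_i\,\psi_{N_i}\prod_{j\in N_i\setminus i}m_{ij},
\label{sumb}\\
m_{ij}&=w_j\!\!\sum_{\s_{N_{j\setminus i}\setminus j}}\!\!
\psi_{N_{j\setminus i}}\!\!\prod_{k\in N_{j\setminus i}\setminus j}\!\!m_{jk}.
\label{sumc}
\end{align}
After normalization these are Eqs.~\eqref{margN} and~\eqref{mp}.

By Eq.~\eqref{diff}, $N_j$ is the union of $\cap_{ij}$ and
$N_{j\setminus i}$, which share only~$j$. Writing Eq.~\eqref{sumb} for
$N_j$, summing over the spins of $N_{j\setminus i}\setminus j$, and using
Eq.~\eqref{sumc}, we obtain
\begin{equation}
Z\,P(\s_{\cap_{ij}})=\psi_{\cap_{ij}}\,m_{ij}
\prod_{k\in\cap_{ij}\setminus j}m_{jk},
\end{equation}
which is Eq.~\eqref{margI}.

For convergence, let $h_{ij}$ be the greatest distance from $i$ to a node
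of $B_{ij}\cup\{j\}$, so that $1\le h_{ij}\le D$. The update of
$q_{i\leftarrow j}$ uses only messages $q_{j\leftarrow k}$ for which
$B_{jk}\cup\{k\}\subseteq B_{ij}$. All paths from $i$ to this set pass
through~$j$, so $h_{jk}<h_{ij}$. By induction on~$t$, after $t$ sweeps
every message with $h_{ij}\le t$ is proportional to~$m_{ij}$, whatever the
initial values. Since a solution is unchanged by a sweep, there can be no
other solution. This proves parts 1 and~2.

\subsection{Proof of the factorization}
We prove part~3 by induction on the number of nodes~$n$, for all connected
networks and all positive weights. For $n=1$ both formulas read
$P(s_i)=P(s_i)$, so let $n\ge2$.

Suppose first that every branch is empty. By~(b), every neighborhood is the
whole of~$G$, and so is every intersection. All $\binom n2$ pairs occur,
and the right-hand side of Eq.~\eqref{fac1} is $P(\s)$ to the power
$n-\binom n2\frac2n=1$. Likewise $W_{ij}=0$ and $C_i=0$, and the exponents
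$1/b_{ij}$ in Eq.~\eqref{fac2} sum to one.

Otherwise some branch $B_{iv}$ is nonempty, and $G$ is the union of two
connected networks $G'=B_{iv}\cup\{v\}$ and $G''=G\setminus B_{iv}$, each
with fewer than $n$ nodes, that share only~$v$. Given $s_v$, the spins on
the two sides are independent, so
\begin{equation}
P(\s_{X\cup Y})=\frac{P(\s_X)\,P(\s_Y)}{P(s_v)}
\label{glue}
\end{equation}
whenever $v\in X\subseteq G'$ and $v\in Y\subseteq G''$. Summing out one
side merely multiplies $w_v$ by a positive function of~$s_v$. Hence
$P(\s_{G'})$ and $P(\s_{G''})$ are models of the form~\eqref{model}, whose
marginals are marginals of~$P$, and the induction hypothesis applies to
both.

We mark quantities computed within the two sides by primes. Every edge and
every cycle lies on one side, so a node other than $v$ has the same
neighborhood in $G$ as in its own side, while $N_v=N_v'\cup N_v''$. Every
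pair $((k,l))$ includes a node other than~$v$. It is therefore a pair of
exactly one side, with the same intersection there, and all pairs of the
two sides arise in this way. It follows that each $W_{kl}$ keeps its value
zero, each $C_k$ with $k\ne v$ is unchanged, and $C_v=C_v'+C_v''-1$.

Now substitute either factorization, for each of the two sides, into
\begin{equation}
P(\s)=\frac{P(\s_{G'})\,P(\s_{G''})}{P(s_v)},
\end{equation}
which is a case of Eq.~\eqref{glue}. All the factors are those required
for~$G$, apart from the ones belonging to~$v$. For Eq.~\eqref{fac1} these
combine to give
\begin{equation}
\frac{P(\s_{N_v'})\,P(\s_{N_v''})}{P(s_v)}=P(\s_{N_v}),
\end{equation}
again by Eq.~\eqref{glue}, and for Eq.~\eqref{fac2} they give
$P(s_v)^{C_v'+C_v''-1}=P(s_v)^{C_v}$. This completes the induction and the
proof of the theorem. \hfill$\square$

\section{Discussion}
We have proved that neighborhood belief propagation, and the factorizations
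that accompany it, are exact for finite pairwise models on networks with no
primitive cycle longer than $r+2$. The result is that of Ref.~\cite{KCN},
with finite convergence added as in Ref.~\cite{YWL}. Our contribution is
the proof, whose brevity comes from two choices.

The first is to define a branch by separation, without reference to
neighborhoods. Yang \textit{et al.}~\cite{YWL} generate the corresponding
sets recursively, and must then show that they are connected and disjoint,
that the recursion never revisits a node, and that it counts every factor
once. With our definition connectedness is immediate and there is no
recursion to control. The marginal equation is a partition of the network,
and the message equation is the same partition restricted to a branch.
Their theorem applies to factor graphs and continuous variables, which we
have not considered. On the other hand their bound on all cycle lengths is
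more restrictive than a bound on primitive ones: a complete graph satisfies
the hypothesis used here with $r=1$, however large it is.

The second choice is to remove, in the induction, a single branch rather
than a whole neighborhood. The proof in Ref.~\cite{KCN} redistributes
fractional powers of marginals using the identity $\cap_{kl}=\cap_{ij}$ for
distinct $k,l\in\cap_{ij}$, which is the equivalence class condition of
Ref.~\cite{Hack}, and needs a further calculation to reach
Eq.~\eqref{fac2}. We never use this identity. Fractional exponents are
evaluated only in the case where all neighborhoods coincide, and the two
formulas are proved together. One could alternatively identify the
intersections with the biconnected components of~$G$, show that these form
a tree, apply the theory of belief propagation on trees, and translate the
results back into the language of neighborhoods. None of those steps is
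needed here.

Several of our ingredients are familiar. Statement~\eqref{star}, and the
observation that deleting the edges of $N_i$ separates its nodes, underlie
the original method~\cite{CN,Newman}, and our sets $B_{ij}\cup\{j\}$ turn
out to be the subgraphs $G_{i\to j}$ of Ref.~\cite{KCN}. The cycle
constructed in part~(b) of the lemma is the classical ear argument from the
theory of nonseparable graphs~\cite{Whitney}. Equation~\eqref{glue} is the
standard decomposition of a Markov field at a
separator~\cite{Lauritzen}, and splitting at cut nodes has been used for
exact Ising model calculations~\cite{SK}. Summing over branches and proving
convergence by induction on depth are the usual arguments for
trees~\cite{Pearl,MM}. Depth is used in the same way in Ref.~\cite{YWL},
where the bound obtained is the number of variables, and
Ref.~\cite{HHMP} states a bound for tensor networks in terms of the
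diameter of an auxiliary graph.

In applications the method is mostly run on networks that do contain long
primitive cycles. There \eqref{star} fails, the equations are
approximations, and our argument says nothing about their accuracy.

\appendix
\section{Supporting Materials}

\subsection{Correlations and heat capacity}
Two further calculations in Ref.~\cite{KCN} are exact under the hypothesis
of the theorem. Correlation functions are found by conditioning on the
value of a spin. This amounts to shrinking its set of values to a single
point, so the theorem applies to the conditioned model.

The heat capacity is found by differentiating Eqs.~\eqref{mp}
and~\eqref{energy} with respect to the inverse temperature, with the
derivatives of the messages treated as new messages. The exact messages are
differentiable and satisfy Eq.~\eqref{mp} at every temperature, so their
derivatives satisfy the differentiated equations. With the $q$ held at
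their exact values, the update for the derivative of $q_{i\leftarrow j}$
involves only derivatives of messages with $h_{jk}<h_{ij}$. The same
induction as before shows that the exact derivatives are reached within $D$
further sweeps.

\subsection{Conventions}
When comparing formulas with Ref.~\cite{KCN}, note that sums and products
over $j\in N_i$ there must be read as excluding $j=i$, and the Hamiltonian
of an intersection as containing only its edge terms. In
Eq.~\eqref{entropy} we have placed the binomial coefficient inside the sum
over pairs, on which it depends, and Eq.~\eqref{energy} carries the overall
minus sign required by the definition of~$H$.

\end{document}
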